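\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\xc}[1]{\medskip\noindent{\em #1}}
\newcommand{\mab}[1]{\medskip\noindent{\bf #1}}

\title{An Explicit Necessary and Sufficient Condition for the Super-linearization of Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

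\begin{document}
\maketitle

\begin{abstract}
Belabbas and Chen proved that a polynomial system $\dot x=f(x)$ is super-linearizable if every cycle of its weighted dependency graph has constant weight. We replace this condition by an explicit finite one that is also necessary. From $n+2$ Lie derivatives of a coordinate we form a nonzero univariate polynomial, and we show that its largest nonnegative integer root bounds the degrees of the observables needed for that coordinate. The criterion holds in every dimension $n$, and extends to polynomial outputs and to systems with inputs. For a field of degree $d\ge2$ with integer coefficients of absolute value at most $H$, the root is at most $(2H)^{(nd)^{O(n^2)}}$. It follows that super-linearizability over $\Q$ can be tested in exponential space, and in polynomial space for each fixed $n$. When the whole state is linearized, we also bound the degrees independently of the values of the coefficients, by a doubly exponential function of their number.
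\end{abstract}

\section{Introduction}

Carleman~\cite{Carleman} and Koopman~\cite{Koopman} observed that nonlinear dynamics act linearly on functions of the state. When the coordinates lie in a finite-dimensional invariant space of functions, this gives an exact linear model, called a \emph{super-linearization}. In this paper we determine explicitly how far one has to search for such a model.

Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad x\in\R^n,
\end{equation}
with $f$ polynomial. Belabbas and Chen~\cite{BC} attach to it a digraph whose edge $v_iv_j$ has weight $\partial f_j/\partial x_i$. They prove that~\eqref{eq:sys} is super-linearizable if the product of the weights along each cycle is constant. The converse fails. For instance, in
\begin{equation}\label{eq:four}
\dot x_1=x_3g,\quad \dot x_2=x_4g,\quad \dot x_3=\dot x_4=0,\qquad g:=x_1x_4-x_2x_3,
\end{equation}
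the self-loop at $v_1$ has weight $x_3x_4$. Yet $\dot g=0$, so the observables $x_3g$ and $x_4g$ linearize the system.

It is well known that~\eqref{eq:sys} is super-linearizable exactly when the iterated Lie derivatives of the coordinates span a finite-dimensional space; see~\cite{BC,HB}, and~\cite{FK} for systems with inputs and outputs. Harshana and Belabbas~\cite{HB} point out that this is not a test as long as there is no bound on the number of derivatives to compute, and they state the search for a checkable characterization as an open problem. In the plane, the systems in question were classified by Bass and Meisters~\cite{BM}, and van den Essen~\cite{vdE} gave an algorithm to recognize them. For systems with inputs, Belabbas~\cite{B26} shows that a polynomial bilinear lift exists if and only if every element of the generated Lie algebra is locally finite, and Katayama and Susuki~\cite{KS} show that this algebra must be finite-dimensional even for smooth embeddings. Lyakhov~\cite{Lyakhov} decides finite-dimensionality of the Lie algebra for $n\le2$. None of these works bounds the search for observables when $n\ge3$.

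We give such a bound in closed form, as a root of an \emph{indicial polynomial}, and we estimate its size. Indicial polynomials of nonlinear equations have been used to bound the orders of individual series solutions; see, e.g.,~\cite{VZ}. Ours concerns limits of the general solution and is nonzero by construction. The idea of reading such limits from the terms of lowest degree of a differential equation goes back to Ritt's low power theorem and to the leading coefficient theorem~\cite{Ritt,Kolchin}. We prove directly the statements of this kind that we need.

Section~\ref{sec:result} states the results, Section~\ref{sec:proof} contains the proofs and an algorithm, and Section~\ref{sec:summary} lists what remains open.

\xc{Terminology and notation used.} We work with polynomial vector fields $f_1,\dots,f_q$ in $n$ variables and a polynomial output $y\neq0$, all of degree at most $d$, where $d\ge2$. System~\eqref{eq:sys} is the case $q=1$. We allow complex coefficients; real polynomials span spaces of the same dimension over $\R$ and over $\C$. Let $D_j:=\cL_{f_j}$ be the Lie derivative along $f_j$. For a word $w=j_1\cdots j_k$ of length $|w|=k\ge0$, let $D_w:=D_{j_1}\cdots D_{j_k}$, so that
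\begin{equation}\label{eq:deg}
\deg D_wy\le\deg y+|w|(d-1).
\end{equation}
The space of polynomials of degree at most $b$ is denoted by $P_b$. All constants implied by $O(\cdot)$ are absolute.

\section{Statement of the Result}\label{sec:result}

\begin{definition}[Super-linearization]\label{def:sl}
Let $V(y)$ be the span of all the $D_wy$, and let $V(x):=V(x_1)+\dots+V(x_n)$. The output $y$ is \emph{super-linearizable} if $\dim V(y)<\infty$. The system is \emph{super-linearizable} if $\dim V(x)<\infty$.
\end{definition}

A basis $z$ of such a space satisfies $D_jz=A_jz$ with constant matrices $A_j$. Hence $\dot z=\sum_ja_j(t)A_jz$ along the trajectories of $\dot x=\sum_ja_j(t)f_j(x)$, whatever the inputs $a_j$.

For $q=1$, Definition~\ref{def:sl} agrees with the one in~\cite{BC}. Indeed, if the trajectories of~\eqref{eq:sys} are projections of those of an affine system, the Cayley--Hamilton theorem gives a linear relation among the $\cL_f^kx$. Conversely, the polynomials that complete $x_1,\dots,x_n$ to a basis of $V(x)$ serve as observables. Appending a copy of $x$ makes the observable map injective, as~\cite{BC} requires.

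We now fix particular inputs. If $q=1$, let $a_1:=1$. If $q\ge2$, let $a_j:=\lambda/(1-jt)$, where $\lambda\in\C$ is transcendental over the field generated by the coefficients of the $f_j$ and $y$. In computations, $\lambda$ is an indeterminate. On the field $\C(t,x)$, put
\[
\delta:=\partial_t+\sum_{j=1}^qa_j(t)D_j,\qquad\theta:=t\delta,\qquad
u_0:=\frac{\theta y}{y}+t^2,\qquad u_{k+1}:=\theta u_k.
\]
Let $m$ be the least integer for which $u_0,\dots,u_m$ are algebraically dependent over $\C$. Since $u_0$ has a double pole at $t=\infty$, it is not constant, so $1\le m\le n+1$. There is an irreducible polynomial $Q$, unique up to a scalar, with $Q(u_0,\dots,u_m)=0$.

\begin{definition}[Indicial polynomial]\label{def:chi}
Write $Q=\sum_\beta Q_\beta(U_0)\,U_1^{\beta_1}\cdots U_m^{\beta_m}$, and let $\mu$ be the least value of $|\beta|=\beta_1+\dots+\beta_m$ with $Q_\beta\neq0$. The \emph{indicial polynomial} of $y$ is
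\[
\chi(\nu):=\gcd\{Q_\beta(\nu):|\beta|=\mu\}\neq0 .
\]
The \emph{index} $K$ of $y$ is the largest nonnegative integer root of $\chi$, or $0$ if there is none.
\end{definition}

\begin{example}\label{ex:main}
Let $q=1$, and suppose that $z:=t\,\cL_fy/y$ satisfies $\theta z=z-z^2/\alpha$ for a constant $\alpha\neq0$, with $z$ and $t$ algebraically independent. Then $m=2$, and with $\sigma:=z/\alpha$ we find
\[
X:=\frac{2u_0-u_1}{\alpha}=\sigma+\sigma^2,\qquad X':=\frac{2u_0-3u_1+u_2}{2\alpha}=\sigma^3 .
\]
The irreducible relation is $X^3-3XX'-X'^2-X'=0$. Setting $U_1=U_2=0$ in it gives, up to a scalar,
\begin{equation}\label{eq:chiex}
\chi(\nu)=\nu(\nu-\alpha)(8\nu+\alpha).
\end{equation}
This applies to $y=x_1$ and $y=x_2$ in~\eqref{eq:four}, with $\alpha=1$. It also applies to $y=x_2$ in
\begin{equation}\label{eq:planar}
\dot x_1=-x_1^2,\qquad\dot x_2=\alpha x_1x_2 .
\end{equation}
\end{example}

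Our main result is the following.

\begin{theorem}\label{thm:main}
Let $K$ be the index of $y$, and set
\[
b:=\deg y+K(d-1),\qquad N:=\binom{n+b}{n}.
\]
Then $y$ is super-linearizable if and only if $\deg D_wy\le b$ for all words $w$ with $|w|\le N$. In that case $V(y)\subseteq P_b$.

In particular, \eqref{eq:sys} is super-linearizable if and only if this condition holds for each of the outputs $x_1,\dots,x_n$.
\end{theorem}

The second theorem estimates these degrees. Let $M:=qn\binom{n+d}{n}$ be the number of coefficients of $f_1,\dots,f_q$.

\begin{theorem}\label{thm:bounds}
There is an absolute constant $C$ such that, with $\Delta:=(ndq)^{Cn^2}$, the following hold:
\begin{enumerate}
\item If the $f_j$ and $y$ have integer coefficients of absolute value at most $H$, then $K\le(2H)^\Delta$.
\item If the system is super-linearizable, with arbitrary real or complex coefficients, then every element of $V(x)$ has degree at most $2^{\Delta^{O(M^2)}}$.
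\end{enumerate}
\end{theorem}

For~\eqref{eq:planar} we have $\cL_f^kx_2=\alpha(\alpha-1)\cdots(\alpha-k+1)x_1^kx_2$. If $\alpha$ is a positive integer, then $K=\alpha$, and the degree $b=1+\alpha$ of Theorem~\ref{thm:main} is attained. Thus, for fixed $n\ge2$, $d$ and $q$, the polynomial dependence on $H$ in item~1 cannot be avoided, and item~2 has no analogue for a single output.

\begin{corollary}\label{cor:alg}
For polynomials with rational coefficients, given in dense encoding, each of the following can be decided in exponential space, and in polynomial space when $n$ is fixed:
\begin{enumerate}
\item whether the system, or a given output, is super-linearizable;
\item whether $f_1,\dots,f_q$ generate a finite-dimensional Lie algebra.
\end{enumerate}
If this Lie algebra is finite-dimensional and the coefficients are integers of absolute value at most $H$, its elements have degree at most $(2H)^{(ndq)^{O(n^2)}}$.
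\end{corollary}

\section{Proofs of the Theorems and an Algorithm}\label{sec:proof}

We will use two standard facts about derivations in characteristic zero.
\begin{enumerate}
\item[(F1)] In a Noetherian $\Q$-algebra, the minimal primes over an ideal stable under a derivation are stable under it~\cite{Seidenberg}.
\item[(F2)] If a derivation of a field maps generators of a subfield $F$ into the relative algebraic closure of $F$, then it preserves that closure. This follows by differentiating minimal polynomials.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}

The idea is as follows. For large initial states, the output is governed by its part of highest degree. If that part vanishes to order $\kappa$ at $t=0$, then the constant $\kappa$ is a limit of the functions $u_0$. We show that this leaves a trace in $Q$, and that only finitely many constants can leave such a trace.

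We begin with two lemmas. For $g\in\C(t)[x]$ regular at $t=0$, let
\[
\tau(g):=\sum_{k\ge0}(\delta^kg)(0,x)\,\frac{t^k}{k!}\in\C[x][[t]] .
\]
The map $\tau$ is a ring homomorphism, it satisfies $\tau\circ\delta=\partial_t\circ\tau$, and it sends a function of $t$ to its Taylor series. Write $Y:=\tau(y)=\sum_ky_k(x)t^k$.

\begin{lemma}\label{lem:taylor}
Each $y_k$ is a linear combination of the $D_wy$ with $|w|\le k$. Every monomial that occurs in some $D_wy$ occurs in some $y_k$.
\end{lemma}

\begin{proof}
If $q=1$, then $y_k=D_1^ky/k!$. Let $q\ge2$. Iterating the identity $\tau(g)=g+\sum_j\int_0^ta_j\,\tau(D_jg)$, valid for $g\in\C[x]$, gives the Chen--Fliess expansion
\[
Y=\sum_w\lambda^{|w|}I_w(t)\,D_wy,\qquad I_\emptyset=1,\quad I_{wj}(t)=\int_0^t\frac{I_w(s)}{1-js}\,ds .
\]
Since $I_w\in t^{|w|}\Q[[t]]$, the first claim follows.

Fix a monomial that occurs in no $y_k$, and let $c_w$ be its coefficient in $D_wy$. Then $\sum_w\lambda^{|w|}c_wI_w=0$. The coefficient of each power of $t$ in this sum is a polynomial in $\lambda$, and $\lambda$ is transcendental over its coefficients. So $\sum_{|w|=l}c_wI_w=0$ for each $l$. The hyperlogarithms $I_w$ are linearly independent over $\C$~\cite{Chen,DDMS}, and hence all the $c_w$ vanish.
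\end{proof}

\begin{lemma}\label{lem:tame}
Let $\Bbbk$ be a field of characteristic zero, let $v=(v_1,\dots,v_l)$ and $\eps$ be indeterminates, and let $L$ be a finite extension of $\Bbbk(v,\eps)$. Let $\cV$ be a valuation ring of $L$ lying over $\Bbbk(v)[\eps]_{(\eps)}$. If a derivation $D$ of $L$ vanishes on $\Bbbk(\eps)$ and $Dv_i\in\cV$ for all $i$, then $D$ preserves $\cV$ and its maximal ideal.
\end{lemma}

\begin{proof}
Embed $L$ in the field of Puiseux series in $\eps$ over $\overline{\Bbbk(v)}$, in such a way that $\cV$ consists of the elements of nonnegative order. The derivations $\partial/\partial v_i$ extend to $\overline{\Bbbk(v)}$, and then to Puiseux series coefficient by coefficient. They do not lower the order. Finally, $D=\sum_i(Dv_i)\,\partial/\partial v_i$ on $L$, because both sides agree on $\Bbbk(v,\eps)$ and $L$ is algebraic over this field.
\end{proof}

\xc{A finitely generated ring.} Until the proof of Theorem~\ref{thm:main} below, assume that $\dim V(y)<\infty$. The rational functions of $t$ that are regular at both $0$ and $\infty$ form a Noetherian ring, which contains the $a_j$ and is stable under $\partial_t$. The module that $V(y)$ generates over this ring is finitely generated and $\delta$-stable. Hence there is a relation
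\[
\delta^ry=\sum_{k<r}\phi_k(t)\,\delta^ky,\qquad r\ge1,
\]
with all $\phi_k$ regular at $0$ and $\infty$. Choose a polynomial $\rho$ with $\rho(0)\neq0$ such that $\mathcal O:=\C[t,1/\rho]$ contains the $a_j$ and the $\phi_k$. The functions $z_k:=t^k\delta^ky/y$ satisfy $z_0=1$ and
\begin{equation}\label{eq:z}
z_{k+1}=\theta z_k+(u_0-t^2-k)z_k,\qquad z_r=\sum_{k<r}\phi_kt^{r-k}z_k .
\end{equation}
Since $u_0=z_1+t^2$, it follows that
\[
R:=\mathcal O[z_1,\dots,z_{r-1}]=\mathcal O[u_0,u_1,u_2,\dots]
\]
is a finitely generated $\theta$-stable domain that contains all the $z_k$.

For $\nu\in\C$, let $J_\nu$ be the $\theta$-stable ideal $(u_0-\nu,u_1,u_2,\dots)$ of $R$. Define polynomials $p_k(t)$ by $p_0=1$ and $p_{k+1}=tp_k'+(\nu-t^2-k)p_k$. The leading term of $p_k$ is $(-t^2)^k$. The differences $\eta_k:=z_k-p_k$ satisfy $\eta_0=0$ and
\[
\eta_{k+1}=\theta\eta_k+(u_0-t^2-k)\eta_k+(u_0-\nu)p_k .
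\]
By induction,
\begin{itemize}
\item[$(*)$] $\eta_k$ is a polynomial in $t,u_0-\nu,u_1,u_2,\dots$, of degree at most $2k$ in $t$, and each of its terms contains one of $u_0-\nu,u_1,u_2,\dots$.
\end{itemize}
By~\eqref{eq:z},
\begin{equation}\label{eq:g}
g_\nu:=p_r-\sum_{k<r}\phi_kt^{r-k}p_k=-\eta_r+\sum_{k<r}\phi_kt^{r-k}\eta_k\ \in\ J_\nu\cap\mathcal O .
\end{equation}
The function $g_\nu$ has a pole of order exactly $2r$ at $\infty$, and $g_\nu(0)=\nu(\nu-1)\cdots(\nu-r+1)$. In particular $g_\nu\neq0$. So $R/J_\nu$, being a quotient of $\mathcal O/(g_\nu)$, is finite-dimensional.

Let $Q^{[\nu]}$ be the nonzero homogeneous part of lowest degree of $Q(\nu+U_0,U_1,\dots,U_m)$. We call $\nu$ \emph{exceptional} if $Q^{[\nu]}$ involves $U_m$.

Let $b_0$ be the largest degree of an element of $V(y)$. By Lemma~\ref{lem:taylor}, it is also the largest degree of a coefficient $y_k$. Let $\kappa$ be the least $k$ with $\deg y_k=b_0$.

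\begin{proposition}\label{prop:kappa}
The integer $\kappa$ is exceptional, and $R$ has transcendence degree $m$ over $\C$.
\end{proposition}

\begin{proof}
We first show that $J_\kappa\neq R$. Let $\hat Y$ be the part of $Y$ that is homogeneous of degree $b_0$ in $x$. It has order $\kappa$ in $t$. We claim that
\[
z_k\mapsto t^k\,\partial_t^k\hat Y/\hat Y
\]
defines a homomorphism of $\mathcal O$-algebras $R\to\C(x)[[t]]$. Indeed, a polynomial relation over $\mathcal O$ among the $z_k$ gives a homogeneous relation, of degree $l$ say, among the $t^k\delta^ky$. Applying $\tau$ and taking the part of degree $lb_0$ in $x$ gives the same relation among the $t^k\partial_t^k\hat Y$.

The images of the $z_k$ obey the recursion in~\eqref{eq:z} with $t\partial_t$ in place of $\theta$, so the homomorphism intertwines these two derivations. It sends $u_0$ to $t\partial_t\hat Y/\hat Y+t^2$, whose constant term is $\kappa$. It therefore sends $J_\kappa$ into $t\,\C(x)[[t]]$, and $J_\kappa$ is proper.

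Let $m'\ge m$ be the transcendence degree of $R$. Since $J_\kappa$ is proper and of finite codimension, the graded ring $\bigoplus_lJ_\kappa^l/J_\kappa^{l+1}$ has Krull dimension $m'$~\cite[Theorem~15.7]{Matsumura}. The derivation $\theta$ acts on it. Let $\Gamma$ be a quotient of this ring, of dimension $m'$, by a minimal prime. By (F1), $\theta$ acts on the graded domain $\Gamma$.

The part of $\Gamma$ of degree zero is a finite-dimensional domain over $\C$, so it equals $\C$. Thus $\Gamma$ is generated over $\C$ by the degree-one classes $v_0,v_1,v_2,\dots$ of $u_0-\kappa,u_1,u_2,\dots$, and $\theta v_k=v_{k+1}$. By (F2), if some $v_k$ is algebraic over $\C(v_0,\dots,v_{k-1})$, then so are all the later ones. Hence $v_0,\dots,v_{m'-1}$ are algebraically independent.

On the other hand, $Q(u_0,\dots,u_m)=0$ implies $Q^{[\kappa]}(v_0,\dots,v_m)=0$. This forces $m'=m$, and it forces $Q^{[\kappa]}$ to involve $U_m$.
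\end{proof}

\begin{proposition}\label{prop:finite}
Every exceptional number belongs to $\{0,1,\dots,r-1\}$.
\end{proposition}

\begin{proof}
Let $\nu$ be exceptional. Adjoin to the fraction field of $R$ an indeterminate $\eps$ with $\theta\eps=0$, and call the resulting field $L$. Put $v_0:=(u_0-\nu)/\eps$, $v_k:=u_k/\eps$ for $k\ge1$, and $v:=(v_0,\dots,v_{m-1})$. The elements $v_0,\dots,v_{m-1},\eps$ are algebraically independent, and $L$ is finite over $\C(v,\eps)$ by Proposition~\ref{prop:kappa}. Up to a factor in $\C(v,\eps)$, the minimal polynomial of $v_m$ over this field is
\[
\eps^{-\deg Q^{[\nu]}}\,Q(\nu+\eps v_0,\eps v_1,\dots,\eps v_{m-1},\eps Z).
\]
Its coefficients are polynomial in $\eps$. At $\eps=0$ it becomes $Q^{[\nu]}(v,Z)$, which is not constant in $Z$. It therefore has a Puiseux root of nonnegative order. Hence some valuation ring $\cV$ of $L$ lying over $\C(v)[\eps]_{(\eps)}$ contains $v_m$.

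Since $\theta v_k=v_{k+1}$, Lemma~\ref{lem:tame} shows that $\theta$ preserves the maximal ideal $\fm$ of $\cV$. As $u_0-\nu=\eps v_0\in\fm$, all of $u_1,u_2,\dots$ lie in $\fm$. We distinguish three cases.

\xc{Case $t\notin\cV$.} The $\phi_k$ are regular at $\infty$, so they lie in $\cV$. By $(*)$ and~\eqref{eq:g}, $t^{-2r}g_\nu\in\fm$. But this function takes the value $(-1)^r$ at $\infty$, so it is a unit of $\cV$. This is a contradiction.

\xc{Case $t\in\cV\setminus\fm$.} No difference $t-t_0$ with $t_0\in\C$ lies in $\fm$, because $\theta(t-t_0)=t$. So every nonzero element of $\C(t)$ is a unit of $\cV$. But $(*)$ and~\eqref{eq:g} give $g_\nu\in\fm$, again a contradiction.

\xc{Case $t\in\fm$.} The $\phi_k$ are regular at $0$, so they lie in $\cV$, and $g_\nu\in\fm$ as before. Hence $g_\nu(0)=0$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\dim V(y)<\infty$. For every $\nu$, the polynomial $Q(\nu+U_0,U_1,\dots,U_m)$ has no term of degree less than $\mu$, and its part of degree $\mu$ is
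\begin{equation}\label{eq:mu}
\sum_{|\beta|=\mu}Q_\beta(\nu)\,U_1^{\beta_1}\cdots U_m^{\beta_m}.
\end{equation}
If some nonzero $Q_\beta$ in this sum had $\beta_m>0$, then all but finitely many $\nu$ would be exceptional, contrary to Proposition~\ref{prop:finite}. So~\eqref{eq:mu} never involves $U_m$. Since $\kappa$ is exceptional, \eqref{eq:mu} must vanish at $\nu=\kappa$. This means that $\chi(\kappa)=0$, so $\kappa\le K$. By Lemma~\ref{lem:taylor} and~\eqref{eq:deg},
\[
b_0=\deg y_\kappa\le\deg y+\kappa(d-1)\le b,
\]
that is, $V(y)\subseteq P_b$.

Conversely, let $V_k$ be the span of the $D_wy$ with $|w|\le k$, and suppose that $V_N\subseteq P_b$. Since $\dim V_0=1$ and $\dim P_b=N$, we have $V_k=V_{k+1}$ for some $k<N$. Then $V_k$ is stable under all the $D_j$, and so it equals $V(y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounds}}

The \emph{size} of a polynomial with integer coefficients is the larger of its degree and the binary logarithm of the sum of the absolute values of its coefficients. Let $c$ be the vector of coefficients of the $f_j$ and $y$. We regard $c$ and $\lambda$ as variables when measuring sizes.

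Let $\rho_0:=\prod_j(1-jt)$ if $q\ge2$, and $\rho_0:=1$ if $q=1$. The $D_j$ and $\rho_0\theta$ are derivations of $\Z[c,\lambda,t,x]$. One application of any of them raises the degree by $O(d+q)$. It multiplies the sum of the absolute values of the coefficients by at most the degree times $2^{(ndq)^{O(1)}}$. Also, $(\rho_0y)^{k+1}u_k$ is a polynomial, by induction on $k$. So there is an $e=(ndq)^{O(1)}$ that bounds the sizes of
\begin{itemize}
\item the common denominator $(\rho_0y)^{n+2}$ of $u_0,\dots,u_{n+1}$, and the corresponding numerators;
\item the polynomials $D_wx_i$ with $|w|\le n+1$.
\end{itemize}

Take at most $n+2$ functions from one of these two families, and fix values of $c$ and $\lambda$. If the functions parametrize a hypersurface, its degree is at most $e^{n+1}$ by B\'ezout's theorem. For $s\le e^{n+1}$, the polynomial relations of degree at most $s$ among the functions are the solutions of a homogeneous linear system, which we call the \emph{relation system}. It has at most $(s+1)^{n+2}$ unknowns, and its entries are elements of $\Z[c,\lambda]$ of size at most $se$. Its minors therefore have size $e^{O(n^2)}$. We choose $C$ so that these minors, and the polynomials $G$ in the next lemma, have size at most $\Delta$.

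\begin{lemma}\label{lem:G}
For every value $c_1$ of $c$ with $y\neq0$, there is a polynomial $G\in\Z[c,\nu]$ of size at most $\Delta$ such that $G(c_1,\cdot)\neq0$ and $G(c_1,K)=0$, where $K$ is the index of $y$ at $c_1$.
\end{lemma}

\begin{proof}
With $s=\deg Q$, the solutions of the relation system of $u_0,\dots,u_m$ are the scalar multiples of $Q$. By Cramer's rule, we can scale $Q$ so that its coefficients are, up to sign, minors evaluated at $(c_1,\lambda)$. Choose $\beta$ with $|\beta|=\mu$ and $Q_\beta\neq0$. Then $\nu Q_\beta(\nu)$ vanishes at $K$, and it is the value at $(c_1,\lambda)$ of a polynomial in $\Z[c,\lambda,\nu]$ of size $e^{O(n^2)}$. Expand this polynomial in powers of $\lambda$, and let $G$ be a coefficient with $G(c_1,\cdot)\neq0$. Since $\lambda$ is transcendental over $\Q(c_1)$, we have $G(c_1,K)=0$.
\end{proof}

\begin{proof}[Proof of item 1]
The coefficients of $G(c_1,\cdot)$ are integers of absolute value at most $2^\Delta H^\Delta$. If $K\neq0$, then $K$ divides the lowest nonzero one.
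\end{proof}

For item~2, let $c\in\C^M$ be the coefficient vector of the fields alone, and let $\Sigma\subseteq\C^M$ be the set of super-linearizable systems. The next proposition says that super-linearizability persists under deformations that preserve the equations of small size. Its proof uses the fact that $n$ derivatives reach full transcendence degree, much as in the saturation of lattices by G\'erard and Levelt~\cite{GL}.

\begin{proposition}\label{prop:rigid}
Let $c_0\in\Sigma$, and let $T\subseteq\C^M$ be the common zero set of all integer polynomials of size at most $\Delta$ that vanish at $c_0$. Then every irreducible component $W$ of $T$ through $c_0$ is contained in $\Sigma$.
\end{proposition}

\begin{proof}
\emph{Step 1: The system at $c_0$.} Let $V$ be the space $V(x)$ at $c_0$, and let $S:=\C[\eps,\eps V]\subseteq\C[x,\eps]$, graded by the degree in $\eps$. This is a finitely generated domain of dimension $n+1$, with $S[1/\eps]=\C[x,\eps,1/\eps]$. Its normalization $\bar S$ is a finite graded $S$-module, so
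\[
E:=\{g\in\C[x]:\eps g\in\bar S\}
\]
is finite-dimensional. A polynomial $g$ belongs to $E$ if $\eps g\in\bar S_\fq$ for every height-one prime $\fq$ of $\bar S$ that contains $\eps$.

Fix such a $\fq$, and let $\fp:=\fq\cap S$. The ring $S/\fp$ has dimension $n$, so $\fp$ is minimal over $\eps S$. With $D_j\eps=0$, fact (F1) shows that the $D_j$ act on $S/\fp$. Let $F_l$ be the field generated over $\C$ by the residues of the $\eps D_wx_i$ with $|w|\le l$. These fields exhaust the fraction field of $S/\fp$. By (F2), the transcendence degree of $F_l$ increases strictly with $l$ until it reaches $n$. We can therefore choose $h_1,\dots,h_n$ among the $D_wx_i$ with $|w|\le n$ so that the $\eps h_l$ are algebraically independent modulo $\fq$. In particular, the $h_l$ are algebraically independent.

\xc{Step 2: A deformation.} Let $c_1\in W$ be different from $c_0$, and join $c_0$ to $c_1$ by an irreducible curve in $W$. Let $\Lambda$ be the local ring of the normalization of this curve at a point over $c_0$. It is a discrete valuation ring, with uniformizer $\sigma$ and fraction field $\Bbbk$. The curve defines derivations $D_j^*$ of $\Lambda[x]$ that reduce to $D_j$ modulo $\sigma$. For $\zeta=D_wx_i$, write $\zeta^*:=D_w^*x_i$, and let $V^*$ be the $\Bbbk$-span of all the $\zeta^*$. The $h_l^*$ are algebraically independent over $\Bbbk$, because their Jacobian determinant is nonzero modulo $\sigma$. Put $v_l:=\eps h_l^*$ and $L:=\Bbbk(x,\eps)$.

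Let $\cV$ be the set of elements of $\Lambda[x,\eps]_{(\sigma)}$ whose residue in $\C(x,\eps)$ lies in $\bar S_\fq$. It is a valuation ring of $L$. By the choice of the $h_l$, it dominates the regular local ring
\[
B_0:=\Lambda[v_1,\dots,v_n,\eps]_{(\sigma,\eps)} .
\]
The field $L$ is finite over the fraction field of $B_0$. Let $B$ be the integral closure of $B_0$ in $L$, localized at the center of $\cV$. It is a Noetherian normal local domain dominated by $\cV$.

\xc{Step 3: We have $\eps\zeta^*\in B$ whenever $\zeta=D_wx_i$ and $|w|\le n+1$.} Let $s$ be the least degree of a nonzero relation among $h_1,\dots,h_n,\zeta$. In the corresponding relation system, the minors whose order is the number of unknowns vanish at $c_0$. They have size at most $\Delta$, so they vanish on $T$. Hence there is a relation $\Psi(h^*,\zeta^*)=0$ of degree at most $s$, with coefficients in $\Lambda$ that are not all divisible by $\sigma$. Its reduction modulo $\sigma$ is a nonzero relation at $c_0$, and so has degree exactly $s$.

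Consequently, the polynomial $\eps^s\Psi(v/\eps,Z/\eps)\in B_0[Z]$ is nonzero modulo $(\sigma,\eps)$. It has a unit among its coefficients, and it has the root $\eps\zeta^*$. Over a normal local domain, an element of the fraction field that is a root of such a polynomial lies in the domain, or its inverse does~\cite[Theorem~67]{Kaplansky}. Now $\eps\zeta^*\in\cV$, because $\eps\zeta\in S$. If its inverse lies in $B$, then that inverse is a unit of $\cV$, and hence of $B$. In either case $\eps\zeta^*\in B$.

\xc{Step 4: Conclusion.} Let $g\in V^*\cap\Lambda[x]$, and let $\fr$ be a height-one prime of $B$. We claim that $\eps g\in B_\fr$.

If $\eps\notin\fr$, then Step~3 gives $x_i\in B_\fr$ for all $i$, and the claim follows. If $\eps\in\fr$, then $\fr\cap B_0$ has height one by the going-down theorem, so it equals $\eps B_0$. Thus $B_\fr$ is a valuation ring lying over $\Bbbk(v)[\eps]_{(\eps)}$. By Step~3 it contains every $D_j^*v_l$, so by Lemma~\ref{lem:tame} it is stable under the $D_j^*$. It contains $\Bbbk$ and the $\eps x_i$, and hence all of $\eps V^*$. This proves the claim.

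Since $B$ is normal, $\eps g\in B\subseteq\cV$. So the reduction $\bar g$ of $g$ modulo $\sigma$ satisfies $\eps\bar g\in\bar S_\fq$. As $\fq$ was arbitrary, $\bar g\in E$.

Every finite-dimensional subspace of $V^*$ has a basis in $\Lambda[x]$ that remains linearly independent modulo $\sigma$. Therefore $\dim_\Bbbk V^*\le\dim E<\infty$. The degrees of the $D_wx_i$ are thus bounded at the generic point of the curve, and hence at $c_1$.
\end{proof}

\begin{proof}[Proof of item 2]
Let $c_0\in\Sigma$, and let $T$ and $W$ be as in Proposition~\ref{prop:rigid}. The variety $W$ is defined over $\overline\Q$. Choose a point $c_1\in W$ that is generic over $\overline\Q$, so that every polynomial over $\overline\Q$ vanishing at $c_1$ vanishes on $W$. Fix $i$, and let $K$ be the index of $x_i$ at $c_1$. Since $c_1\in\Sigma$, Theorem~\ref{thm:main} gives $\deg D_wx_i\le1+K(d-1)$ for all $w$ at $c_1$, and therefore also at $c_0$. It remains to bound $K$.

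Take $G$ from Lemma~\ref{lem:G}, with the coefficients of $y=x_i$ substituted. Then $G(\cdot,K)$ vanishes on $W$. Let $\mathcal K$ be the set of real numbers $\nu$ for which there is a point $c\in T$ such that $G(c,\cdot)\neq0$ and $G(\cdot,\nu)$ vanishes on a Euclidean neighborhood of $c$ in $T$. We have $K\in\mathcal K$, because $c_1$ lies on no other component of $T$.

The set $\mathcal K$ is finite. Indeed, if $\nu\in\mathcal K$, then $G(\cdot,\nu)$ vanishes on a component of $T$ over which $G$ is not identically zero, and each such component allows only finitely many $\nu$.

After separating real and imaginary parts, $\mathcal K$ is defined by a formula with one free variable, an existential block and a universal block of $O(M)$ real variables each, and integer polynomials of degree and coefficient bit length $O(\Delta)$. Effective quantifier elimination~\cite[Theorem~14.16]{BPR} turns such a formula into a quantifier-free one whose polynomials have integer coefficients of bit length $\Delta^{O(M^2)}$. Since $\mathcal K$ is finite, $K$ is a root of a nonzero polynomial in that formula. Hence $K\le2^{\Delta^{O(M^2)}}$.
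\end{proof}

\subsection{Algorithm for Super-linearization}

Theorem~\ref{thm:main} gives the following procedure. To treat the whole system, run it on $x_1,\dots,x_n$.

\mab{Input:} Polynomial fields $f_1,\dots,f_q$ and an output $y\ne0$, with rational coefficients.

\xc{Step 1:} Compute $u_0,\dots,u_{n+1}$. Find $m$ from the rank of their Jacobian matrix, and find $Q$ from the relation system.

\xc{Step 2:} Compute $\chi$, the index $K$, and $b=\deg y+K(d-1)$.

\xc{Step 3:} Starting from $V_0=\operatorname{span}\{y\}$, form $V_{k+1}=V_k+\sum_jD_jV_k$. Stop when a polynomial of degree greater than $b$ appears, or when $V_{k+1}=V_k$. One of the two happens within $N$ iterations.

\mab{Output:} In the first case, the answer that $y$ is not super-linearizable. In the second, a basis of $V_k=V(y)$ and the matrices of the $D_j$ in that basis.

\medskip
For~\eqref{eq:four} and $y\in\{x_1,x_2\}$, formula~\eqref{eq:chiex} gives $K=1$ and $b=3$, and Step~3 returns the cubic observables $x_3g$ and $x_4g$. For~\eqref{eq:planar} and $y=x_1$, Example~\ref{ex:main} applies with the constant $-1$ in place of $\alpha$, so $K=0$ and $b=1$. The first derivative $-x_1^2$ then shows that the system is not super-linearizable. Its output $x_2$ nevertheless is, when $\alpha$ is a positive integer.

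\begin{proof}[Proof of Corollary~\ref{cor:alg}]
Multiplying the fields and the output by nonzero integers does not change $V(y)$. So we may assume that the coefficients are integers of absolute value at most $H$. Put $b:=d+(2H)^\Delta(d-1)$ and $N:=\dim P_b$. By Theorems~\ref{thm:main} and~\ref{thm:bounds}, and the chain argument in the proof of the former, $y$ is super-linearizable if and only if $V_N\subseteq P_b$.

In the monomial basis, write the restriction of $D_j$ to $P_b$ as $A_j+A_j'$, where $A_j$ keeps the terms of degree at most $b$ and $A_j'$ keeps the others. Let $A_w$ be the product of the $A_j$ along $w$. Then $V_N\subseteq P_b$ if and only if
\[
\sum_{k<N}\ \sum_{|w|=k}\ \sum_j\|A_j'A_wy\|^2=0 .
\]
The term of index $k$ is a fixed integer linear form evaluated at $(\sum_jA_j\otimes A_j)^k(y\otimes y)$. Powers of integer matrices are computable by uniform circuits of polylogarithmic depth~\cite{Cook}, and hence in polylogarithmic space~\cite{Borodin}. The entries of our matrices can be recomputed from their indices when needed. So the test uses space polynomial in the input length and in $\log N=O(n\Delta\log2H)$. This proves item~1.

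For the Lie algebra, introduce $n$ new variables $\xi$. To a vector field $f$, associate the field $\hat f:=(f,-(\partial f/\partial x)^\top\xi)$ and the function $\ell_f:=\xi^\top f(x)$. Then $\cL_{\hat f}\ell_{f'}=\ell_{[f,f']}$. Thus $f\mapsto\ell_f$ identifies the Lie algebra generated by $f_1,\dots,f_q$ with $\sum_jV(\ell_{f_j})$, formed with the fields $\hat f_1,\dots,\hat f_q$. These data have $2n$ variables, degree at most $d+1$, and coefficients of absolute value at most $dH$. The remaining claims follow from item~1 and Theorems~\ref{thm:main} and~\ref{thm:bounds}.
\end{proof}

\section{Summary and Outlook}\label{sec:summary}

We have replaced the cycle condition of~\cite{BC} by a necessary and sufficient condition, valid for any polynomial output and any number of polynomial fields. One integer root of the indicial polynomial limits the degrees of the observables. This root is polynomially bounded in the height of an integer system when $n$, $d$ and $q$ are fixed. For the whole state, the degrees also obey a doubly exponential bound that does not involve the values of the coefficients.

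We do not know whether the last bound is close to optimal. The chain $\dot x_1=0$, $\dot x_{i+1}=x_i^d$, which satisfies the cycle condition, needs observables of degree $d^{n-1}$, and we have no doubly exponential example. Also, unlike the cycle condition, our test is not known to run in polynomial time, even for fixed $n$. A bound on the degree of $V(x)$ that is polynomial in $d$ for each $n$ would give such a running time for the whole state in fixed dimension.

\end{document}
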